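\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage[small]{caption}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the 1/2-EF1 Theorem for\\ Budget-Feasible Allocation with Identical Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	Indivisible items, each with a size and a value, are to be divided among agents who share one additive valuation but have individual budgets on total size. Items that nobody receives go to a charity.
	Gan, Li, and Wu (2021) showed that an allocation that is 1/2-approximately envy-free up to one item (1/2-EF1), and exactly EF1 towards the charity, can be found in polynomial time.
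	We give a short, self-contained proof of this theorem by means of a new algorithm.
	The algorithm scans the items once, from the densest to the least dense, and adds each to the least valuable bundle that has room for it, where room is measured as if every item of a bundle had the lowest density in that bundle.
	The analysis consists of a one-line estimate and an exchange of two bundles. It uses no knapsack subroutine and no potential function, and the running time is strongly polynomial by inspection.
\end{abstract}

\section{Introduction}

Suppose that a set $M$ of indivisible items is to be shared by a set $N$ of agents, and that each agent can hold only a limited amount.
Think of paid jobs shared among workshops: everyone agrees on what a job pays and how long it takes, but the workshops have different numbers of hours available.
In the model of Wu, Li, and Gan~\cite{WLG21}, items have sizes, agents have budgets, and an agent compares her bundle with those \emph{subsets} of other bundles that she can afford.
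She makes the same comparison with the unallocated items, called the \emph{charity}, so fairness cannot in general be achieved by allocating nothing.
An allocation is \emph{envy-free up to one item} (EF1) if each such comparison is in her favor, or tied, once some item is removed from the subset.

The main theorem of Gan, Li, and Wu~\cite{GLW21} says that, for identical additive valuations, this requirement can be met up to a factor of $1/2$ in polynomial time.
Their algorithm maintains a changing virtual budget for every agent, moves bundles between budget levels, and retires agents in two different ways. Its analysis takes six lemmas.
Stronger theorems have been proved since~\cite{BKSS23b,HMZ26,LT26}, using local search built on a knapsack approximation scheme.
This leaves a question about the original theorem:

\begin{quote}
{\em Is a single greedy pass over the items, with a direct analysis, enough for 1/2-EF1?}
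\end{quote}

We show that it is.

\subsection{Main Results and Techniques}

For any number of agents with identical additive valuations, common item sizes, and arbitrary budgets, we compute a 1/2-EF1 allocation in strongly polynomial time (Theorem~\ref{thm:main}).
As in~\cite{GLW21}, the guarantee towards the charity is exact EF1.
Thus we obtain the full guarantee of their main theorem, with a different algorithm.
If the budgets are also identical, the output is exactly EF1 (Theorem~\ref{thm:identical}), which recovers another of their results.

The simplification comes from overestimating sizes.
The \emph{density} of an item is its value divided by its size, and we define the \emph{virtual size} of a bundle as its value divided by the lowest density in it.
When items are added in order of decreasing density, the virtual size of an enlarged bundle depends only on the new item and on the \emph{value} of the old bundle.
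So if the new item fits on a richer bundle within some budget, it also fits on every poorer bundle within that budget.
True sizes lack this property, and this is what defeats the natural greedy rule.
Once the property holds, one exchange of two bundles replaces the levels, invariants, and retirement rules of~\cite{GLW21}.
The whole proof is in Sections~\ref{sec:virtual} and~\ref{sec:analysis}, and it relies on no outside result.

\subsection{Related Work}

EF1 goes back to Lipton et al.~\cite{LMMS04} and Budish~\cite{Budish11}, and adding each item to a least valuable bundle is the identical-valuation case of the procedure in~\cite{LMMS04}.
The work closest to ours is~\cite{GLW21}, from which we take three ideas: giving dense items to poor bundles, testing whether a collection of bundles can be matched to the budgets (their \emph{feasible configurations}), and bounding a subset by removing its densest item.
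In an online setting with equal budgets and small items, Cohen et al.~\cite{CTGW26} let an agent accept an item only while her value is below a multiple of the item's density. Our virtual size test is a threshold of the same kind.
What we add is the use of such a threshold inside the matching test, and the exchange argument that this makes possible.

Barman et al.~\cite{BKSS23a} showed that a density greedy algorithm with true sizes is envy-free up to \emph{two} items, a guarantee that does not imply 1/2-EF1.
In a second paper~\cite{BKSS23b}, they adapted the minimal envied subsets of Chaudhury et al.~\cite{CKMS21} and obtained an approximation scheme whose output is, in particular, $(1-\epsilon)$-EF1.
Hu, Mei, and Zhang~\cite{HMZ26} compute exact EF1 allocations in strongly polynomial time for non-identical additive valuations, and Lim and Teh~\cite{LT26} do so for agent-specific sizes as well.
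Each of these last three results yields 1/2-EF1 and more, and we do not improve on their fairness guarantees.
They share a method: find an envied subset of the charity with a knapsack approximation scheme, shrink it until the other agents tolerate it, replace a bundle by it, and bound the number of replacements.
Our proof needs none of these four steps, and no item ever leaves its bundle.

\section{Preliminaries}

There are $n$ agents $N=\{1,\dots,n\}$ and $m$ items $M=\{1,\dots,m\}$.
Item $g$ has value $v_g\ge 0$, size $s_g>0$, and density $\rho_g=v_g/s_g$, all common to the agents. Agent $i$ has budget $B_i>0$. The input numbers are rational.
Values and sizes of sets, written $v(Y)$ and $s(Y)$, are additive. We abbreviate $Y\cup\{g\}$ to $Y+g$ and $Y\setminus\{g\}$ to $Y-g$.

An \emph{allocation} $\mathbf{X}=(X_0,X_1,\dots,X_n)$ partitions $M$ into the charity's bundle $X_0$ and one bundle per agent, any of which may be empty.
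It is \emph{budget-feasible} when every agent $i$ has $s(X_i)\le B_i$.

\begin{definition}[$\alpha$-EF1]
	Agent $i$ is \emph{$\alpha$-EF1 towards} $X_j$ if every nonempty $T\subseteq X_j$ with $s(T)\le B_i$ contains an item $e$ with
	\[
		v(X_i)\ge \alpha\cdot v(T-e).
	\]
	The allocation is \emph{$\alpha$-EF1} if this holds for all $i\in N$ and all $j\in\{0,1,\dots,n\}$ other than $i$. We write EF1 for $1$-EF1.
\end{definition}

Items of value zero can be set aside and given to the charity at the end, since they add no value to any set $T$.
We therefore assume that all values are positive, and we number the items so that
\[
	\rho_1\ge\rho_2\ge\dots\ge\rho_m>0 .
\]
The words \emph{first}, \emph{next}, and \emph{last} refer to this numbering.

\section{Warm Up}

This section motivates the algorithm and is not used in the proof.
Consider the rule that gives each item in turn to the poorest agent who has room for it.
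Run it on the items in Table~\ref{tbl:warm}, a variant of an example in~\cite{GLW21}, with two agents of budget $3K+1$.
Say that agent~2 receives item~1, so that agent~1 receives item~2.
Item~3 now fits only on the \emph{richer} bundle.
Agent~1 ends with value $1$, although she can afford $\{1,3\}$, which is worth $K$ after either item is removed.

\begin{table}[h]
	\centering
	\begin{tabular}{c|ccc}
		\hline
		item & 1 & 2 & 3\\
		\hline
		value & $K$ & $1$ & $K$\\
		size & $1$ & $2$ & $3K$\\
		\hline
	\end{tabular}
	\caption{Three items in order of density, where $K\ge 2$ is large.\label{tbl:warm}}
\end{table}

The richer bundle had room only because item~1 is so dense.
If we charge for every item at the density $1/3$ of item~3, then $\{1,3\}$ takes up $6K$ and $\{2,3\}$ takes up $3K+3$.
Neither fits, item~3 goes to the charity, and the result is EF1.

Now raise the budget of agent~2 to $6K$. She can hold $\{1,3\}$ even at the higher charge, and the bad allocation returns.
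But then she can also hold $\{2,3\}$, which leaves item~1 for agent~1.
To allow such exchanges, we postpone the choice of owners until all items have been placed.

\section{Computing a 1/2-EF1 Allocation}

\subsection{Virtual Size and the Greedy Rule}
\label{sec:virtual}

\begin{definition}[Virtual size]
	The \emph{virtual size} of a nonempty bundle $Y$ is $\sigma(Y)=v(Y)/\min_{g\in Y}\rho_g$, and $\sigma(\emptyset)=0$.
	A list of $n$ bundles is \emph{assignable} if the bundles can be given to the agents, one each, so that every agent $i$ receives virtual size at most $B_i$.
\end{definition}

Since $s(Y)=\sum_{g\in Y}v_g/\rho_g$, we have $s(Y)\le\sigma(Y)$. Adding items to a bundle never lowers its virtual size, and
\begin{equation}\label{eq:sigma}
	\sigma(Y+g)=\frac{v(Y)+v_g}{\rho_g}\qquad\text{for all } Y\subseteq\{1,\dots,g-1\}.
\end{equation}
To test assignability, and to find an assignment, sort the virtual sizes and the budgets and compare the two lists entry by entry.

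\begin{algorithm}[h]
	\small
	\caption{One greedy pass with virtual sizes.\label{alg:main}}
	Start with $n$ empty bundles and an empty charity $X_0$\;
	\For{$g=1,\dots,m$}{
		Call a bundle \emph{eligible} if adding $g$ to it leaves the $n$ bundles assignable\;
		Add $g$ to an eligible bundle of least value (ties are arbitrary), or to $X_0$ if there is none\;
	}
	Label the bundles $X_1,\dots,X_n$ so that $\sigma(X_i)\le B_i$ for all $i\in N$, and output $(X_0,X_1,\dots,X_n)$\;
\end{algorithm}

\subsection{Approximation Ratio Analysis}
\label{sec:analysis}

\begin{theorem}\label{thm:main}
	For agents with identical additive valuations and arbitrary budgets, Algorithm~\ref{alg:main} runs in strongly polynomial time and returns a budget-feasible 1/2-EF1 allocation in which every agent is EF1 towards the charity.
\end{theorem}

The bundles are assignable at the start and remain so, hence the last line can be carried out, and $s(X_i)\le\sigma(X_i)\le B_i$.
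Once the items are sorted, the algorithm makes $mn$ assignability tests, on numbers that are sums of values divided by a density.
This settles feasibility and the running time.

For fairness, fix an agent $i$ and let $u=v(X_i)$ be her final value.
Call an item $g$ \emph{attractive} if $u+v_g\le\rho_gB_i$, and \emph{harmless} otherwise.
We bound the two kinds of items separately.

\begin{lemma}\label{lem:harmless}
	If $S$ is a nonempty set with $s(S)\le B_i$ whose first item $e$ is harmless, then $v(S-e)<u$.
\end{lemma}
\begin{proof}
	No item of $S$ is denser than $e$, so $v(S-e)\le\rho_eB_i-v_e<u$.
\end{proof}

For $k\in N$, write $X_k^g=X_k\cap\{1,\dots,g-1\}$.
Bundles only grow, so $X_1^g,\dots,X_n^g$ are the bundles just before item $g$ is placed, and $\sigma(X_k^g)\le B_k$ for every $k$.

\begin{lemma}\label{lem:attractive}
	Let $g$ be an attractive item. Then
	\begin{itemize}
		\item[(a)] $g\in X_j$ for some agent $j\in N$, and $v(X_j^g)\le u$;
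		\item[(b)] if $g$ is not the last item of $X_j$, then $v(X_j^g+g)\le u$.
	\end{itemize}
\end{lemma}
\begin{proof}
	(a) By~\eqref{eq:sigma}, $\sigma(X_i^g+g)\le(u+v_g)/\rho_g\le B_i$.
	Every other agent $k$ can take $X_k^g$, so $X_i^g$ was eligible for $g$.
	Hence $g$ was added to some bundle $X_j^g$ with $v(X_j^g)\le v(X_i^g)\le u$.

	(b) Let $h$ be the next item of $X_j$ after $g$, so that $X_j^h=X_j^g+g$, and suppose that $v(X_j^h)>u$.
	Then $v(X_i^h)<v(X_j^h)$, and in particular $i\ne j$.
	By~\eqref{eq:sigma} and part~(a),
	\[
		\sigma(X_j^h)\le\frac{u+v_g}{\rho_g}\le B_i
		\qquad\text{and}\qquad
		\sigma(X_i^h+h)<\sigma(X_j^h+h)\le\sigma(X_j)\le B_j .
	\]
	So agent $i$ can take $X_j^h$, agent $j$ can take $X_i^h+h$, and every other agent $k$ can take $X_k^h$.
	Thus $X_i^h$ was eligible for $h$. But $h$ was added to the more valuable bundle $X_j^h$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
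	Let $T\subseteq X_j$ be nonempty with $s(T)\le B_i$.
	\begin{itemize}
		\item Suppose that $j=0$. All items of $T$ are harmless by Lemma~\ref{lem:attractive}(a), so Lemma~\ref{lem:harmless} gives $v(T-e)<u$ for the first item $e$ of $T$.

		\item Suppose that $j\in N$ and the last item $g$ of $X_j$ is attractive. Then $v(X_j-g)\le u$ by Lemma~\ref{lem:attractive}(a), so $v(T-e)\le u$ for the last item $e$ of $T$.

		\item Suppose that $j\in N$ and the last item of $X_j$ is harmless. The attractive items of $X_j$, if there are any, are worth at most $u$ in total, by Lemma~\ref{lem:attractive}(b) applied to the last of them.
		Let $S$ be the set of harmless items in $T$. If $S$ is empty, then $v(T)\le u$. Otherwise, for the first item $e$ of $S$, Lemma~\ref{lem:harmless} gives
		$v(T-e)\le u+v(S-e)<2u$.
	\end{itemize}
	Hence agent $i$ is EF1 towards the charity and 1/2-EF1 towards every other agent.
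\end{proof}

\subsection{Tightness of the Analysis}

No constant larger than $1/2$ holds for Algorithm~\ref{alg:main}.
In the instance of Table~\ref{tbl:tight}, every set of small items has virtual size at most $2\le B_1$, so the small items are split evenly between the two bundles.
A bundle that then receives a large item has virtual size above $B_1$. Only one bundle can do so, and it collects all the large items and goes to agent~2.
Agent~1 has value $K$. She can afford $K$ small and $K-1$ large items of $X_2$, which are worth $2K-2$ after one removal, and $K/(2K-2)$ tends to $1/2$.

\begin{table}[h]
	\centering
	\begin{tabular}{c|cc}
		\hline
		items & $2K$ small items & $K$ large items\\
		\hline
		value of each & $1$ & $1$\\
		size of each & $1/K$ & $1$\\
		\hline
	\end{tabular}
	\caption{An instance with budgets $B_1=K$ and $B_2=2K$, for an integer $K\ge2$.\label{tbl:tight}}
\end{table}

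Every item here has size at most $B_1/K$. So the example also shows a cost of the simplification: Algorithm~\ref{alg:main} does not share the separate guarantee of~\cite{GLW21} that the ratio tends to $1$ as items become small relative to the budgets.

\section{EF1 Allocations for Identical Budgets}

The factor $1/2$ is lost only towards agents with larger budgets.

\begin{theorem}\label{thm:identical}
	Under identical additive valuations, the output of Algorithm~\ref{alg:main} makes each agent $i$ EF1 towards every agent $j$ with $B_j\le B_i$.
	In particular, it is EF1 if all budgets are equal.
\end{theorem}
\begin{proof}
	Keep the notation of Section~\ref{sec:analysis}. We may assume that $X_j$ is nonempty, and it suffices to show that $v(X_j-g)\le u$ for its last item $g$.
	If $g$ is attractive, this is Lemma~\ref{lem:attractive}(a).
	If $g$ is harmless, then $v(X_j)=\rho_g\,\sigma(X_j)\le\rho_gB_i<u+v_g$.
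	The charity is covered by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Future Directions}

With virtual sizes in place of true sizes, the 1/2-EF1 theorem for identical valuations follows from one greedy pass and one exchange.
The argument depends on all agents ranking the items by the same densities, and it does not reach the exact EF1 guarantee of~\cite{HMZ26,LT26}.
We do not know whether exact EF1, for identical valuations and unequal budgets, has a polynomial-time algorithm with a comparably short analysis.

\end{document}
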